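\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\dr}{{\mathfrak d}}
\newcommand{\Rba}{R_{\rm Bayes}}
\newcommand{\Rnm}{R_{\rm nor}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Constants for the Approximate Admissibility of Regularized Estimators in the Gaussian Sequence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be normal with identity covariance and with mean in a known closed convex set. Chen, Guntuboyina and Zhang showed that no estimator uniformly improves on a convex penalized least squares estimator by more than a universal factor. We give two sharp forms of this theorem. First, the factor is needed only on the squared bias of the competitor, whose variance can be taken with the optimal coefficient one. More generally, a competitor with $s\ge 10^4$ times as much data can uniformly gain a factor of $s$ and no more. Second, we determine the optimal admissibility constant for the larger class of $L$-Lipschitz estimators. It is $(1-L)/2$ for $L\le 1/2$ and $(1+2L)^{-2}$ for $L\ge 1/2$.
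\end{abstract}

\section{Introduction}

In the Gaussian sequence model one observes $X\sim N(\theta,I_n)$, where $\theta$ is known to lie in a nonempty closed convex set $\Theta\subseteq\R^n$. The risk of an estimator $\dr$ is $R(\theta,\dr):=\E_\theta\|\dr(X)-\theta\|^2$. Shape constrained least squares, the LASSO and many other procedures have the form
\begin{equation}\label{pen}
\widehat\theta(X;\Theta,f):=\argmin_{\alpha\in\Theta}\Big(\frac12\|X-\alpha\|^2+f(\alpha)\Big).
\end{equation}
Here $f:\Theta\to\R$ is a \emph{penalty}, by which we mean a convex, lower semicontinuous function that is bounded below.

These estimators need be neither admissible nor minimax, but they have a weaker optimality property. An estimator $g$ is \emph{$C$-admissible} over $\Theta$ if every estimator $\dr$ satisfies $C\,R(\theta,g)\le R(\theta,\dr)$ at some $\theta\in\Theta$. \citet{Cha} proved that \eqref{pen} with $f\equiv0$ is $C$-admissible for a universal $C>0$. \citet{CGZ} extended this to penalties and made the constant explicit.

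\begin{theorem}[\citealp{CGZ}]\label{old}
For all $n$, $\Theta$ and $f$, the estimator $\widehat\theta(X;\Theta,f)$ is $C$-admissible over $\Theta$ with $C=6.05\times10^{-6}$. No $C>1/2$ has this property.
\end{theorem}

The lower bound on $f$ is used, though not stated, in their paper. It cannot be dropped: on $\Theta=\R$ the function $f(\alpha)=a\alpha$ gives the estimator $X-a$, whose risk is $1+a^2$ times that of $X$.

\citet{KPR} later gave a short proof of Chatterjee's theorem for bounded $\Theta$, based on Brouwer's fixed point theorem, and reported a constant of order $10^{-3}$. They also noted that the argument gives an unspecified constant for $O(1)$-Lipschitz estimators whose risk is bounded away from zero (see their Corollary~1 and Remarks~2 and~3). None of these results comes with a matching example.

This paper proves two extensions of Theorem~\ref{old} that do. The first shows where the constant is lost. For a random vector $Y$, write $\Var(Y):=\E\|Y-\E Y\|^2$.

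\begin{theorem}\label{one}
Fix $n$, $\Theta$ and $f$, and let $\dr$ be any estimator with finite risk on $\Theta$. For every $C<1$ there is a $\theta\in\Theta$ such that
\begin{equation}\label{one.eq}
C\,\E_\theta\|\widehat\theta(X;\Theta,f)-\theta\|^2\le \Var_\theta(\dr(X))+10^4\,\|\E_\theta\dr(X)-\theta\|^2 .
\end{equation}
\end{theorem}

The right side is at most $10^4R(\theta,\dr)$, so this contains the admissibility statement of Theorem~\ref{old}. The new feature is that the variance carries no constant. No $C>1$ is possible, whatever the weight on the bias, as $\Theta=\R^n$, $f\equiv0$, $\dr(X)=X$ shows. Theorem~\ref{one} thus extends the optimality of least squares among unbiased estimators to all convex constraints and penalties, and to biased competitors.

The second extension concerns arbitrary Lipschitz maps $g:\R^n\to\Theta$. To exclude estimators such as $X-a$, we assume that
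\begin{equation}\label{drift}
b:=\sup_{x\in\R^n}\ip{g(x)-x}{x-\theta_\circ}<\infty\qquad\text{for some }\theta_\circ\in\Theta .
\end{equation}
This is automatic if $\Theta$ is bounded, if $g$ is a strict contraction, or if $g$ shrinks towards $\theta_\circ$ in the sense that $\|g(x)-\theta_\circ\|\le\|x-\theta_\circ\|$. The value of $b$ plays no role in the result. We call $g$ \emph{monotone} if $\ip{g(x)-g(x')}{x-x'}\ge0$ for all $x,x'$. Let
\[
C(L):=\begin{cases}(1-L)/2,&0<L\le1/2,\\ (1+2L)^{-2},&L\ge1/2.\end{cases}
\]

\begin{theorem}\label{lip}
Let $g:\R^n\to\Theta$ be $L$-Lipschitz and satisfy \eqref{drift}.
\begin{enumerate}
\item The estimator $g$ is $C$-admissible over $\Theta$ for every $C<C(L)$, and also for $C=C(L)$ if $\Theta$ is bounded.
\item For every $L>0$ and $C>C(L)$, some such $g$, with $\Theta$ bounded, is not $C$-admissible.
\item If $g$ is monotone and $L\ge1/\sqrt3$, then $C(L)$ in part 1 can be replaced by $(\sqrt{1+L^2}-L)^2$, and by no larger number.
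\end{enumerate}
\end{theorem}

For example, the largest factor by which a $1$-Lipschitz estimator can be uniformly improved is exactly $9$. The theorem covers the estimators \eqref{pen}, which are monotone and $1$-Lipschitz. It also covers SCAD and MCP thresholding, which come from nonconvex penalties.

\subsection{Consequences for the normalized minimax risk}

\citet{CGZ} restated Theorem~\ref{old} as a bound on a normalized minimax risk. We add one parameter to their definition. Let the competitor observe $Y\sim N(\theta,I_n/s)$, which for integer $s$ amounts to $s$ independent copies of $X$, and put
\[
\Rnm^{(s)}(\Theta;f):=\inf_\dr\sup_{\theta\in\Theta}\frac{\E_\theta\|\dr(Y)-\theta\|^2}{\E_\theta\|\widehat\theta(X;\Theta,f)-\theta\|^2},\qquad C_s^*:=\inf_{n,\Theta,f}\Rnm^{(s)}(\Theta;f),
\]
where $0/0=1$ and $a/0=\infty$ for $a>0$. Their universal constant is $C^*=C_1^*$. We find the exact value of $C_s^*$ for all large $s$, and deduce Theorem~\ref{one} from it.

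\begin{theorem}\label{data}
For every $s\ge10^4$, we have $C_s^*=1/s$.
\end{theorem}

The threshold on $s$ does not depend on $n$, $\Theta$ or $f$. The result also uses more than the contraction properties of \eqref{pen}. On $\R^2=\mathbb C$, the map $x\mapsto\frac12(1+e^{i\phi})x$ is firmly nonexpansive, like \eqref{pen}, but it is not a gradient. If $\cos^2(\phi/2)=s/(s+1)$, its risk is everywhere $s+1$ times that of $sY/(s+1)$.

We do not determine $C^*$ itself, for which Theorem~\ref{lip} gives $C^*\ge3-2\sqrt2$. The threshold $10^4$ has not been optimized. It cannot be below $2$, because the example behind $C^*\le1/2$ in \citet{CGZ} uses a competitor that ignores the data. A threshold of $2$ would imply $C^*=1/2$.

\subsection{Proof sketch}

As in \citet{Cha} and \citet{CGZ}, we construct a prior and compare the average risk of the estimator with the Bayes risk. Our priors come from stationary laws of Markov chains that draw data from the current parameter and move towards the resulting estimate. These are damped versions of the bootstrap chain, which \citet{Kol} used for bias reduction. A different chain, driven by the posterior, enters admissibility theory in \citet{Eat}.

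For Theorem~\ref{data}, we interpolate the chain by an It\^o process that stays in $\Theta$ and stop it at a uniform time. It\^o's formula then gives an integration by parts identity for gradient fields, and the bias of a Bayes estimator is such a field. We combine the identity with the information inequality, in the manner of \citet{HL} and of the van Trees inequality \citep{GL}. The resulting bound exceeds the risk of \eqref{pen} by a nonnegative curvature term minus two errors. Both errors are controlled by that same term, so no constant is lost.

For Theorem~\ref{lip}, the stationary law satisfies a Poincar\'e inequality, by a recursion familiar from the Langevin algorithm \citep{VW}. An inequality of \citet{KO} turns this into a Bayes risk bound; see \citet{LZ} for more on that connection. We centre the prior by Brouwer's theorem, adapting the idea with which \citet{KPR} find a point of small bias.

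Section~\ref{risk} collects the facts about risks that we need. Section~\ref{pf1} proves Theorems~\ref{one} and~\ref{data}, and Section~\ref{pf2} proves Theorem~\ref{lip}. The proofs of the lemmas are deferred to Section~\ref{pf3}.

\section{Risk Behavior of Lipschitz and Penalized Estimators}\label{risk}

Throughout, $Z\sim N(0,I_n)$ is independent of all other variables. Matrices carry the Frobenius norm and inner product, $\preceq$ is the positive semidefinite order, and $\nabla h$ is the Jacobian of a map $h$. For a prior $w$, let $R(w,g):=\int R(\theta,g)\,w(d\theta)$, and let $\Rba^{(s)}(w)$ be the Bayes risk based on $Y\sim N(\theta,I_n/s)$.

We say that $w$ has \emph{Poincar\'e constant at most} $\rho$ if $\Var_w(k)\le\rho\int\|\nabla k\|^2dw$ for all bounded $C^1$ functions $k$ with bounded gradient. Part 2 of the next lemma is Corollary~1.3 of \citet{KO}.

\begin{lemma}\label{gen}
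\begin{enumerate}
\item If $\dr$ has at most linear growth, then $h(\theta):=\E_\theta\dr(Y)$ is smooth, $h$ and $\nabla h$ have at most linear growth, and
\begin{equation}\label{info}
s\,\E_\theta\|\dr(Y)-\theta\|^2\ge s\|h(\theta)-\theta\|^2+\|\nabla h(\theta)\|^2 .
\end{equation}
\item If $\vartheta\sim w$ has a finite second moment and Poincar\'e constant at most $\rho>0$, then $\Rba^{(1)}(w)\ge\Var(\vartheta)/(1+\rho)$.
\item If $g$ is Lipschitz and nonconstant and satisfies \eqref{drift}, then $\inf_\theta R(\theta,g)>0$.
\end{enumerate}
\end{lemma}

Now let $g=\widehat\theta(\cdot\,;\Theta,f)$, and let $V(x)$ be the minimum value in \eqref{pen} at $X=x$. By \citet{Mor}, $V$ is convex and its gradient is the residual $r(x):=x-g(x)$, and both $g$ and $r$ are monotone and $1$-Lipschitz. In particular, $\nabla g$ is symmetric with $0\preceq\nabla g\preceq I$ almost everywhere. Define
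\[
F(\theta):=\E V(\theta+Z),\qquad u(\theta):=\nabla F(\theta)=\theta-\E g(\theta+Z),\qquad H(\theta):=\nabla^2F(\theta).
\]
Let $\Sigma(\theta)$ and $\Omega(\theta)$ be the covariance matrices of $g(\theta+Z)$ and $r(\theta+Z)$.

\begin{lemma}\label{prox}
The estimator $g=\widehat\theta(\cdot\,;\Theta,f)$ satisfies \eqref{drift}, and the following hold for all $\theta,\theta'\in\R^n$.
\begin{enumerate}
\item $0\preceq\Omega(\theta)\preceq H(\theta)\preceq I$.
\item We have
\begin{equation}\label{breg}
\begin{split}
\|u(\theta')-u(\theta)\|^2&\le\E\|r(\theta'+Z)-r(\theta+Z)\|^2\\
&\le2\big[F(\theta')-F(\theta)-\ip{u(\theta)}{\theta'-\theta}\big].
\end{split}
\end{equation}
\item For every symmetric matrix $\tau$,
\begin{equation}\label{ident}
2\tr\tau-\|\tau\|^2=R(\theta,g)+2\ip{\tau}{H(\theta)}-\E\|g(\theta+Z)-\theta-\tau Z\|^2 .
\end{equation}
\item Let $B^1,\dots,B^{16}$ be standard Brownian motions in $\R^n$ and let $T$ be uniform on $[0,1]$, all independent. Put $J_t^i:=\E[\nabla g(\theta+B_1^i)\mid B_t^i]$ and $\tau_0:=\frac1{16}\sum_i(J_T^i)^2$. Then $\E\tau_0=\Sigma(\theta)$ and
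\begin{equation}\label{approx}
\E\|g(\theta+Z)-\theta-\tau_0Z\|^2\le\|u(\theta)\|^2+\tfrac32\ip{\Sigma(\theta)}{\Omega(\theta)} .
\end{equation}
\end{enumerate}
\end{lemma}

We also use the Clark--Ocone formula. If $B$ is a Brownian motion with filtration $(\F_t)$ and $\phi$ is Lipschitz, then
\begin{equation}\label{clark}
\E[\phi(B_1)\mid\F_t]=\E\phi(B_1)+\int_0^t\E[\nabla\phi(B_1)\mid\F_v]\,dB_v,\qquad0\le t\le1 .
\end{equation}

\section{Proofs of Theorems \ref{one} and \ref{data}}\label{pf1}

\begin{proof}[Proof of Theorem \ref{data}]
Taking $\Theta=\R^n$, $f\equiv0$ and $\dr(Y)=Y$ gives $C_s^*\le1/s$. For the reverse inequality, fix $s\ge10^4$ and $g=\widehat\theta(\cdot\,;\Theta,f)$. In Steps 1--4 we assume that $g$ has Lipschitz constant less than one, and construct a prior $w$ on $\Theta$ with
\begin{equation}\label{goal}
R(w,g)\le s\,\Rba^{(s)}(w).
\end{equation}
Step 5 removes the assumption. We use the constants
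\[
\eta:=1/48,\qquad\sigma:=\eta/4,\qquad\kappa:=2\eta/\sigma^2=1536 .
\]

\textbf{Step 1: the prior.} Let $B=(B^1,\dots,B^{16})$ and $T$ be as in Lemma~\ref{prox}(4). For a random point $\xi\in\Theta$ independent of them, let
\[
\xi':=(1-\eta)\xi+\frac\eta{16}\sum_{i=1}^{16}g(\xi+B_1^i)\in\Theta .
\]
Running two initial points with the same $B$ shows that the map from the law of $\xi$ to the law of $\xi'$ is a strict contraction in the Wasserstein distance $W_2$. We may therefore choose $\xi$, with finite second moment, so that $\xi'$ has the same law as $\xi$. Note that $\E[\xi'\mid\xi]=\xi-\eta u(\xi)$.

Let $\F_t$ be generated by $\xi$ and $(B_v)_{v\le t}$, and define
\[
\theta_t:=\E\big[\xi'-\eta t\,u(\xi')\mid\F_t\big],\qquad0\le t\le1 .
\]
Both $\xi'$ and $\xi'-u(\xi')$ lie in the closed convex set $\Theta$, so $\theta_t\in\Theta$. The endpoints $\theta_0=\xi-\eta u(\xi)$ and $\theta_1=\xi'-\eta u(\xi')$ have the same law. Our prior $w$ is the law of $\vartheta:=\theta_T$.

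Define $J_t^i$ and $\tau_0$ as in Lemma~\ref{prox}(4), conditionally on $\xi$ and with $\theta=\xi$. Introduce the $n\times16n$ matrices
\[
J_t:=\tfrac14[J_t^1,\dots,J_t^{16}],\qquad D_t:=\E[H(\xi')J_1\mid\F_t],\qquad S_t:=J_t-\eta tD_t .
\]
By \eqref{clark}, the martingales $\E[\xi'\mid\F_t]$ and $\E[u(\xi')\mid\F_t]$ have differentials $\sigma J_t\,dB_t$ and $\sigma D_t\,dB_t$. Hence
\[
d\theta_t=-\eta\,\E[u(\xi')\mid\F_t]\,dt+\sigma S_t\,dB_t .
\]
Both $J_t$ and $S_t=\E[(I-\eta tH(\xi'))J_1\mid\F_t]$ have operator norm at most one. We have $\tau_0=J_TJ_T^\top$, and we put $\tau:=S_TS_T^\top$.

Let $\Gamma$ be a $C^2$ function whose gradient and Hessian have at most linear growth. The stochastic integral in It\^o's formula for $\Gamma(\theta_t)$ is square integrable, and $\E\Gamma(\theta_1)=\E\Gamma(\theta_0)$. It follows that
\begin{equation}\label{ibp}
\E\ip{\nabla^2\Gamma(\vartheta)}{\tau}=\kappa\,\E\ip{\nabla\Gamma(\vartheta)}{u(\xi')} .
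\end{equation}

\textbf{Step 2: the Bayes risk.} The Bayes estimator based on $Y$ is $\nabla\psi$, where
\[
\psi(y):=\frac1s\log\int e^{s\ip y\theta-s\|\theta\|^2/2}\,w(d\theta).
\]
This function is convex, and it lies between an affine function and $\|y\|^2/2$. So $\nabla\psi$ has at most linear growth. Let $h$ be its mean function, and take $\Gamma(\theta):=\|\theta\|^2/2-\E\psi(\theta+Z/\sqrt s)$. Then $\nabla\Gamma(\theta)=\theta-h(\theta)$ and $\nabla^2\Gamma=I-\nabla h$. By \eqref{info}, the inequality $\|\nabla h\|^2\ge2\ip{\nabla h}\tau-\|\tau\|^2$, and \eqref{ibp},
\begin{align*}
s\,\Rba^{(s)}(w)&\ge\E\big[2\tr\tau-\|\tau\|^2\big]+\E\big[s\|\nabla\Gamma(\vartheta)\|^2-2\kappa\ip{\nabla\Gamma(\vartheta)}{u(\xi')}\big]\\
&\ge\E\big[2\tr\tau-\|\tau\|^2\big]-\frac{\kappa^2}s\E\|u(\xi')\|^2 .
\end{align*}
Define
\[
\beta:=\E\|u(\xi)\|^2,\quad P:=\E\ip\tau{H(\vartheta)},\quad\Delta^2:=\E\|g(\vartheta+Z)-\vartheta-\tau Z\|^2 .
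\]
Applying \eqref{ident} conditionally on $(\vartheta,\tau)$, we obtain
\begin{equation}\label{master}
s\,\Rba^{(s)}(w)-R(w,g)\ge2P-\Delta^2-\kappa^2\beta/s .
\end{equation}
It remains to bound $\beta$ and $\Delta^2$ by multiples of $P$.

\textbf{Step 3: the bound on $\beta$.} We have $\E F(\xi')=\E F(\xi)$ and $\E\ip{u(\xi)}{\xi'-\xi}=-\eta\beta$. So \eqref{breg} gives
\begin{equation}\label{step}
\E\|u(\xi')-u(\xi)\|^2\le2\eta\beta,\qquad\text{that is,}\qquad\E\ip{u(\xi)}{u(\xi')}\ge(1-\eta)\beta .
\end{equation}
Since $0\preceq H\preceq I$, a gradient step of size at most one does not increase $F$. By Jensen's inequality, therefore, $\E F(\theta_t)\le\E F(\xi'-\eta tu(\xi'))\le\E F(\xi)$. Moreover,
\[
-\E\ip{u(\xi)}{\theta_t-\xi}=\eta\beta+\eta t\,\E\ip{u(\xi)}{u(\xi')}\le\eta(1+t)\beta .
\]
Using \eqref{breg} again and integrating over $t$, we find
\begin{equation}\label{move}
\E\|u(\vartheta)-u(\xi)\|^2\le\E\|r(\vartheta+Z)-r(\xi+Z)\|^2\le3\eta\beta=\beta/16 .
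\end{equation}
Now apply \eqref{ibp} with $\Gamma=F$. By \eqref{step}, \eqref{move} and the Cauchy--Schwarz inequality,
\begin{equation}\label{beta}
P=\kappa\,\E\ip{u(\vartheta)}{u(\xi')}\ge\kappa\big(1-\eta-\tfrac14\big)\beta=1120\,\beta .
\end{equation}
In particular $\sqrt\beta\le0.03\sqrt P$.

\textbf{Step 4: the bound on $\Delta$.} By the It\^o isometry and \eqref{step},
\[
\sigma^2\E\|D_T\|^2=\E\big\|u(\xi')-\E[u(\xi')\mid\xi]\big\|^2\le\E\|u(\xi')-u(\xi)\|^2\le2\eta\beta .
\]
Consequently
\begin{equation}\label{SJ}
\E\|S_T-J_T\|^2\le\eta^2\kappa\beta=\tfrac23\beta\le\big(\tfrac56\big)^2\beta .
\end{equation}
Put $\tilde r(\theta):=r(\theta+Z)-u(\theta)$. As $\E[\tau_0\mid\xi]=\Sigma(\xi)$, we have
\[
P_0:=\E\ip{\Sigma(\xi)}{\Omega(\xi)}=\E\|J_T^\top\tilde r(\xi)\|^2 .
\]
Decompose
\[
J_T^\top\tilde r(\xi)=S_T^\top\tilde r(\vartheta)+S_T^\top\big(\tilde r(\xi)-\tilde r(\vartheta)\big)+(J_T-S_T)^\top\tilde r(\xi).
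\]
The first term has second moment $\E\ip\tau{\Omega(\vartheta)}\le P$, by Lemma~\ref{prox}(1). The second has second moment at most $\beta/16$, by \eqref{move}. The third has second moment at most $\E\|S_T-J_T\|^2$, because $\Omega\preceq I$. Hence
\[
\sqrt{P_0}\le\sqrt P+\big(\tfrac14+\tfrac56\big)\sqrt\beta\le1.033\sqrt P .
\]
Next, since $g(\theta+Z)-\theta=Z-r(\theta+Z)$,
\begin{align*}
g(\vartheta+Z)-\vartheta-\tau Z={}&\big[g(\xi+Z)-\xi-\tau_0Z\big]\\
&+\big[r(\xi+Z)-r(\vartheta+Z)\big]+(\tau_0-\tau)Z .
\end{align*}
The operator norm bounds give $\|\tau-\tau_0\|\le2\|S_T-J_T\|$. So \eqref{approx}, \eqref{move} and \eqref{SJ} yield
\[
\Delta\le\sqrt{\beta+\tfrac32P_0}+\big(\tfrac14+\tfrac53\big)\sqrt\beta\le(1.27+0.06)\sqrt P .
\]
Thus $\Delta^2\le1.77P$. By \eqref{beta} and $s\ge10^4$, we also have $\kappa^2\beta/s\le0.22P$. The right side of \eqref{master} is therefore nonnegative, and \eqref{goal} follows.

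\textbf{Step 5: general penalties.} If $g$ is constant, its risk vanishes at a point of $\Theta$, and $\Rnm^{(s)}\ge1$. Suppose that it is not. Translate so that $0\in\Theta$, and let $b_0:=f(0)-\inf f$.

For $\delta>0$, let $g_\delta$ be the estimator with penalty $f+\delta\|\cdot\|^2/2$. It is $(1+\delta)^{-1}$-Lipschitz, so Steps 1--4 apply to it and produce $\xi$, $\vartheta$ and a prior $w_\delta$. Extend $f$ by $+\infty$ outside $\Theta$. The vector $x-(1+\delta)g_\delta(x)$ is then a subgradient of $f$ at $g_\delta(x)$. This gives $g_\delta(x)=g(x-\delta g_\delta(x))$ and $(1+\delta)\|g_\delta(x)\|^2\le\ip x{g_\delta(x)}+b_0$. Hence
\begin{equation}\label{ridge}
\|g_\delta(x)-g(x)\|\le\delta\|g_\delta(x)\|,\qquad(1+2\delta)\|g_\delta(x)\|^2\le\|x\|^2+2b_0 .
\end{equation}
Let $q:=\E\|g_\delta(\xi+Z)\|^2$. Stationarity and convexity of $\|\cdot\|^2$ give $\E\|\xi\|^2\le q$, and then $\E\|\vartheta\|^2\le q$. The second bound in \eqref{ridge} now gives $2\delta q\le n+2b_0$. Using both bounds,
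\[
\E\|g_\delta(\vartheta+Z)-g(\vartheta+Z)\|^2\le\delta^2(q+n+2b_0)=O(\delta).
\]
With \eqref{goal} for $g_\delta$, this shows
\[
R(w_\delta,g)^{1/2}\le\big(s\,\Rba^{(s)}(w_\delta)\big)^{1/2}+O(\sqrt\delta).
\]
By Lemma~\ref{gen}(3), $R(w_\delta,g)$ is bounded away from zero. Since $\Rnm^{(s)}(\Theta;f)\ge\Rba^{(s)}(w_\delta)/R(w_\delta,g)$, letting $\delta\downarrow0$ gives $\Rnm^{(s)}(\Theta;f)\ge1/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
Let $s=10^4$ and let $X_1,\dots,X_s$ be independent copies of $X$. The risk of $s^{-1}\sum_i\dr(X_i)$ is $1/s$ times the right side of \eqref{one.eq}. Conditioning on the sufficient statistic $Y=s^{-1}\sum_iX_i$ does not increase this risk. The claim now follows from $\Rnm^{(s)}(\Theta;f)\ge1/s$.
\end{proof}

\section{Proof of Theorem \ref{lip}}\label{pf2}

A constant estimator with value in $\Theta$ is $C$-admissible for every $C$, so assume that $g$ is not constant. Translate so that $\theta_\circ=0$. Put $\mu=L$ in general and $\mu=0$ in the monotone case, so that
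\begin{equation}\label{mu}
\ip{g(x)-g(x')}{x-x'}\ge-\mu\|x-x'\|^2 .
\end{equation}
Write $\Cov(U,U'):=\E\ip{U-\E U}{U'-\E U'}$. Fix $t\in(0,1]$ with $\lambda:=t^2L^2<1$. Its value is chosen in Step 4.

\textbf{Step 1: the prior.} For $a\in\Theta$ and $\vartheta\sim w$, let $\mathcal T_aw$ be the law of $(1-t)a+tg(\vartheta+Z)$, which is supported in $\Theta$. We have
\[
W_2(\mathcal T_aw,\mathcal T_{a'}w')\le(1-t)\|a-a'\|+tL\,W_2(w,w').
\]
So $\mathcal T_a$ has a unique fixed point $w_a$ with finite second moment, and $a\mapsto w_a$ is continuous in $W_2$.

We claim that $w_a$ has Poincar\'e constant at most $\rho:=\lambda/(1-\lambda)$. Suppose that $w$ has this property. Given a test function $k$, let $\ell(x):=k((1-t)a+tg(x))$. Split the variance of $\ell(\vartheta+Z)$ by conditioning on $\vartheta$. The Gaussian Poincar\'e inequality and the one for $w$ give
\[
\Var(\ell(\vartheta+Z))\le(1+\rho)\E\|\nabla\ell(\vartheta+Z)\|^2\le(1+\rho)\lambda\int\|\nabla k\|^2\,d(\mathcal T_aw).
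\]
Since $(1+\rho)\lambda=\rho$, the property passes to $\mathcal T_aw$. It holds for a point mass and is preserved by weak limits, which proves the claim.

\textbf{Step 2: comparison of risks.} Let $\vartheta\sim w_a$ and $X=\vartheta+Z$. Put
\[
e(a):=\E g(X)\in\Theta,\qquad v(a):=e(a)-\E\vartheta .
\]
Stationarity gives $\Var(g(X))=t^{-2}\Var(\vartheta)$. If $\vartheta'$ is an independent copy of $\vartheta$, then by \eqref{mu}
\[
\Cov(g(X),\vartheta)=\tfrac12\E\ip{g(\vartheta+Z)-g(\vartheta'+Z)}{\vartheta-\vartheta'}\ge-\mu\Var(\vartheta).
\]
Therefore $R(w_a,g)\le\|v(a)\|^2+(t^{-2}+1+2\mu)\Var(\vartheta)$. On the other hand, Lemma~\ref{gen}(2) gives $\Rba^{(1)}(w_a)\ge(1-\lambda)\Var(\vartheta)$. With $M:=\sqrt{1+2\mu+L^2}$, the two bounds combine to
\begin{equation}\label{comp}
R(w_a,g)\le\|v(a)\|^2+\Big(\frac{L^2}\lambda+\frac{M^2}{1-\lambda}\Big)\Rba^{(1)}(w_a).
\end{equation}

\textbf{Step 3: centring.} We show that $\inf_a\|v(a)\|=0$, and that the infimum is attained if $\Theta$ is bounded. By stationarity,
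\[
\E\vartheta=a+t(e(a)-a),\qquad v(a)=(1-t)(e(a)-a).
\]
Also $\Var(X)=n+\Var(\vartheta)\le n+\lambda\Var(X)$. Taking expectations in \eqref{drift} gives $\ip{v(a)}{\E\vartheta}+\Cov(g(X)-X,X)\le b$. By \eqref{mu}, it follows that
\[
\ip{v(a)}a\le\ip{v(a)}{\E\vartheta}\le b':=b+\frac{(1+\mu)n}{1-\lambda}.
\]
For $m>0$, the continuous map $a\mapsto e(a)/\max(1,\|e(a)\|/m)$ sends the compact convex set $\{a\in\Theta:\|a\|\le m\}$ into itself, because $0\in\Theta$. By Brouwer's theorem it has a fixed point $a$. If $\|e(a)\|\le m$, then $v(a)=0$. This is always the case when $\Theta$ is bounded and $m$ is large. Otherwise $\|a\|=m$ and $v(a)$ is a nonnegative multiple of $a$, so $\|v(a)\|\le b'/m$. Letting $m\to\infty$ proves the claim.

\textbf{Step 4: the choice of $t$.} If $L(L+M)\ge1$, take $\lambda=L/(L+M)$. Then $t\le1$, and the factor in \eqref{comp} is $(L+M)^2$. For $\mu=L$, this applies when $L\ge1/2$ and gives $(1+2L)^2$. For $\mu=0$, it applies when $L\ge1/\sqrt3$ and gives $(L+\sqrt{1+L^2})^2$. For $\mu=L<1/2$, take $t=1$, which gives the factor $2/(1-L)$. In each case the factor is $1/C_0$, where $C_0$ is the constant asserted in the theorem.

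If $g$ is not $C$-admissible, some estimator has risk below $CR(\theta,g)$ throughout $\Theta$. Then $\Rba^{(1)}(w_a)<CR(w_a,g)$, and \eqref{comp} gives
\[
(1-C/C_0)\,R(w_a,g)<\|v(a)\|^2\qquad\text{for all }a\in\Theta .
\]
By Step 3 and Lemma~\ref{gen}(3), this is impossible for $C<C_0$. It is also impossible for $C=C_0$ if $\Theta$ is bounded. This proves part 1 and the positive assertion of part 3.

\textbf{Step 5: sharpness.} We give three examples.

\emph{Monotone estimators.} On $\Theta=\R^2$, let $g$ be $L$ times the rotation by $\pi/2$. It is monotone and satisfies \eqref{drift}. Its risk is $2L^2+M^2\|\theta\|^2$, with $M=\sqrt{1+L^2}$. For $\lambda=L/(L+M)$, the risk $2\lambda^2+(1-\lambda)^2\|\theta\|^2$ of $\lambda X$ is exactly $(L+M)^{-2}$ times as large.

\emph{The case $L\ge1/2$.} Let $n=1$ and $\lambda=L/(1+2L)$. The risk of $\lambda X$ is exactly $(1+2L)^{-2}$ times that of $-LX$. To obtain a bounded set, let $\pi$ be the projection onto $[-m,m]$, and take
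\[
\Theta=[-Lm,Lm],\qquad g(x)=-L\pi(x),\qquad\dr(x)=x-(1-\lambda)\pi(x).
\]
As $m\to\infty$, the root risks of $g$ and $\dr$ approach those of $-LX$ and $\lambda X$ uniformly over $|\theta|\le m/2$, and the root risk of $-LX$ is at least $L$. For $|\theta|>m/2$, we have $|\pi(\theta)|\ge m/2$ and
\[
R(\theta,\dr)^{1/2}\le(1-\lambda)|\pi(\theta)|+2,\qquad R(\theta,g)^{1/2}\ge(1+L)|\pi(\theta)|-L .
\]
Since $(1-\lambda)/(1+L)=1/(1+2L)$, the supremum of the risk ratio tends to $(1+2L)^{-2}$.

\emph{The case $L<1/2$.} Put $m=\sqrt{n/(1-L^2)}$. Let $\Theta$ be the centred ball of radius $Lm$, let $g(x)$ be the projection of $-Lx$ onto $\Theta$, and let $\dr(x)=L^2x$. For $\theta\in\Theta$, we have $\E_\theta\|X\|\le(n+L^2m^2)^{1/2}=m$ and $\Var_\theta(\|X\|)\le1$. Hence
\[
\E_\theta\|g(X)+LX\|^2=L^2\,\E_\theta(\|X\|-m)_+^2\le L^2 .
\]
The root risk of $-LX$ is at least $L\sqrt n$. So for $n\ge2$,
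\[
\frac{R(\theta,\dr)}{R(\theta,g)}\le(1-n^{-1/2})^{-2}\,\frac{nL^4+(1-L^2)^2\|\theta\|^2}{nL^2+(1+L)^2\|\theta\|^2}.
\]
The last fraction increases with $\|\theta\|$, because $L<1-L$, and equals $(1-L)/2$ at $\|\theta\|=Lm$. Letting $n\to\infty$ completes the proof. \qed

\section{Proofs of Lemmas \ref{gen} and \ref{prox}}\label{pf3}

\begin{proof}[Proof of Lemma \ref{gen}]
\textbf{1.} Differentiating the Gaussian density gives smoothness and the formula $\nabla h(\theta)=\sqrt s\,\E[\dr(\theta+Z/\sqrt s)Z^\top]$. The growth bounds follow. Bessel's inequality for the orthonormal variables $1,Z_1,\dots,Z_n$ gives $s\Var_\theta(\dr(Y))\ge\|\nabla h(\theta)\|^2$, which is \eqref{info}.

\textbf{2.} We include a short proof for our class of test functions. By truncation it suffices to consider bounded $\dr$. Let $x^2=\Var(\vartheta)$ and $y^2=\Var(h(\vartheta))$, with $x,y\ge0$. Integrate \eqref{info} with $s=1$, and apply the Poincar\'e inequality to each coordinate of $h$. This gives
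\[
R(w,\dr)\ge(x-y)^2+y^2/\rho\ge x^2/(1+\rho).
\]

\textbf{3.} Take $\theta_\circ=0$. The risk is continuous, and it is positive because $g$ is not constant. So it is enough to consider sequences with $\|\theta_k\|\to\infty$ and $\theta_k/\|\theta_k\|\to e$. With $X_k=\theta_k+Z$, condition \eqref{drift} reads $\ip{g(X_k)-\theta_k}{X_k}\le b+\ip Z{X_k}$. Hence
\[
\|g(X_k)-\theta_k\|\ge-\frac{b+\ip Z{X_k}}{\|X_k\|}\longrightarrow-\ip Ze .
\]
Fatou's lemma gives $\liminf_kR(\theta_k,g)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{prox}]
The vector $r(x)$ is a subgradient at $g(x)$ of $f$, extended by $+\infty$ outside $\Theta$. So for any $\theta_\circ\in\Theta$,
\[
\ip{g(x)-x}{x-\theta_\circ}=-\|r(x)\|^2+\ip{r(x)}{\theta_\circ-g(x)}\le f(\theta_\circ)-\inf f .
\]
This proves \eqref{drift}. We now suppress the argument $\theta$, and write $A:=\E\nabla g(\theta+Z)=\E[g(\theta+Z)Z^\top]$. Then $0\preceq A\preceq I$ and $H=I-A$.

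Let $N_t:=\E(J_t^1-A)^2=\E(J_t^1)^2-A^2$ and $N:=\int_0^1N_t\,dt$. By \eqref{clark} and the It\^o isometry, $\Sigma=\int_0^1\E(J_t^1)^2dt=A^2+N$. The Hermite expansion shows that conditioning a centred function of $B_1^1$ on $B_t^1$ multiplies its second moment by at most $t$. Applying this to $(\nabla g(\theta+B_1^1)-A)x$ for each fixed $x$, and using $(\nabla g)^2\preceq\nabla g$, we get
\begin{equation}\label{N}
N_t\preceq tN_1\preceq tAH\preceq I/4,\qquad N\preceq AH/2 .
\end{equation}
The last bound is a form of the improved Poincar\'e inequality in \citet{GNP}.

\textbf{1.} We have $\Omega=I-2A+\Sigma=H^2+N\preceq H^2+AH=H$.

\textbf{2.} A convex function $V$ with $1$-Lipschitz gradient $r$ satisfies
\[
\tfrac12\|r(x')-r(x)\|^2\le V(x')-V(x)-\ip{r(x)}{x'-x}.
\]
Take $x=\theta+Z$ and $x'=\theta'+Z$ and average. The first inequality in \eqref{breg} is Jensen's.

\textbf{3.} Expanding the square gives
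\begin{equation}\label{sq}
\E\|g(\theta+Z)-\theta-\tau Z\|^2=R(\theta,g)-2\ip\tau A+\|\tau\|^2,
\end{equation}
which is \eqref{ident}.

\textbf{4.} The formula for $\Sigma$ above shows that $\E\tau_0=\Sigma$. Since $R(\theta,g)=\|u\|^2+\tr\Sigma$ and $\Omega=I-2A+\Sigma$, identity \eqref{sq} shows that the left side of \eqref{approx} equals
\[
\|u\|^2+\ip\Sigma\Omega+\E\|\tau_0-\Sigma\|^2 .
\]
We have $\|(J_t^1)^2-A^2\|\le2\|J_t^1-A\|$. Independence of the sixteen summands and \eqref{N} therefore give
\[
\E\big[\|\tau_0-A^2\|^2\mid T=t\big]\le\|N_t\|^2+\tfrac1{16}\E\|(J_t^1)^2-A^2\|^2\le\tfrac14\tr N_t+\tfrac14\tr N_t .
\]
Hence $\E\|\tau_0-\Sigma\|^2\le\E\|\tau_0-A^2\|^2\le\frac12\tr N$. Finally, \eqref{N} gives $\|AH\|^2\ge2\ip N{AH}$, so that
\[
\ip\Sigma\Omega=\|AH\|^2+\ip N{A^2+H^2}+\|N\|^2\ge\ip N{(A+H)^2}=\tr N .
\]
This proves \eqref{approx}.
\end{proof}

\end{document}
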